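# A Few Bits per User Are Enough: Matching the Best Two-Clustering of a Signed Network in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classification of the links of a signed network from features stored at their endpoints. With one binary feature per user, such as being a troll, a majority vote finds the best fit in linear time. When the sign is the product of a feature of the source and a feature of the target, as in structural balance, finding the best fit is NP-hard. We show that this obstacle disappears if each user may hold polylogarithmically many bits. On every weighted signed network, our algorithm computes such features in near-linear time. Its training error is at most that of the best product rule, with no approximation factor and no additive term. In the batch setting, $Q$ labels give the optimal excess error rate $\tilde O(\sqrt{|V|/Q})$ in time $\tilde O(Q)$. In the active setting, $\tilde O(|V|/\varepsilon^2)$ non-adaptive queries give at most $1+\varepsilon$ times the optimal number of mistakes, in time $\tilde O(|E|)$ independent of $\varepsilon$.

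## 1 Introduction

Members of online communities express distrust as well as trust, and there are two simple accounts of where negative links come from. In the first, hostility is a personal trait: some users are trolls, and some are widely disliked. In the second, known as structural balance, hostility is relational: users belong to two camps, and links between the camps are negative.

The two accounts lead to very different algorithms. Le Falher and Vitale (2016) build on the first. They attach a few numbers to each user, fit them in almost linear time, and classify a link by reading the numbers at its endpoints. Their one-feature rule fits the training set optimally. For the second account, optimal fitting contains Max-Cut. A classifier can come within $\varepsilon$ of the best two-clustering through semidefinite programming, but the known solvers need either dense linear algebra or time polynomial in $1/\varepsilon$. Since more data calls for smaller $\varepsilon$, the cost per label grows with the training set.

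We prove that fast node features can be as accurate as the exact solution of the hard problem. In near-linear time, we give each user a polylogarithmic number of bits from which the training links are classified **at least as well as by the best two-clustering**. The same classifier is at least as good as the best troll rule and the best unpleasantness rule. Its features do not encode a two-clustering, so there is no conflict with NP-hardness. Their short length is what makes the classifier generalise.

The algorithm solves semidefinite programs only coarsely, and obtains exactness from a trichotomy. On any set of nodes, one of the following holds.

1. A nonlinear function of the coarse solution already beats every two-clustering.
2. There is essentially one good two-clustering, and it becomes exactly optimal once a few nodes are down-weighted.
3. There are two very different good two-clusterings, and the set can be split along their disagreement at almost no cost.

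The result is asymptotic. The logarithmic factors are large, and we report no experiments.

## 2 Related Work

Le Falher and Vitale (2016) bound the mistakes of their active algorithms in terms of one-feature irregularity, and Le Falher et al. (2017) treat the same measures online. Cesa-Bianchi et al. (2012a,b) study active classification under the two-clustering bias. Their constant-factor bounds assume random label noise, while their bounds for arbitrary labelings lose a factor polynomial in $|V|$.

Finding the best product rule is NP-hard (Alon and Naor, 2006). Hazan et al. (2012) showed that one can nevertheless compete with the best cut, in time $\tilde O(|V|^3)$ per label, and Christiano (2014) obtained the optimal regret in polynomial time. Sparse solvers for the underlying relaxation (Arora and Kale, 2016; Carmon et al., 2019) depend polynomially on the accuracy. For example, the solver of Lee and Padmanabhan (2020) takes time $\tilde O(Q/\varepsilon^{3.5})$ on $Q$ links. Given a highly accurate solution, the protocol of Regev and Toner (2009) for simulating quantum correlations would already yield short features. Our contribution is to match the value of such a solution in near-linear time without computing one.

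Several ingredients have precedents:

- Removing part of the weights and recursing is the local-ratio method (Bar-Yehuda and Even, 1985). Trevisan (2012) recurses on partial cuts.
- Solutions that are optimal for reweighted instances appear in certified algorithms (Makarychev and Makarychev, 2020).
- Our splitting and down-weighting steps are signed analogues of balanced separation (Orecchia and Vishnoi, 2011) and expander trimming (Saranurak and Wang, 2019).
- Lemma 1 adapts the Arora–Kale solver, with diagonal constraints relaxed as in Brandão et al. (2022).

## 3 Preliminaries and basic notation

Let $G(V,E)$ be a directed graph without isolated users, with labeling $y\in\{-1,+1\}^E$. Split each user into a *source node* and a *target node*. The links then form a bipartite graph on $n=2|V|$ nodes, which we denote by $i,j$. A *product rule* is a vector $v\in\{-1,+1\}^n$, and it predicts $v_iv_j$ on the link $ij$.

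A training set consists of $Q$ labeled links with positive integer weights of total $\omega$. Let $A$ be the symmetric matrix in which $A_{ij}$ is the sum of weight times label over the training links joining $i$ and $j$. The *gain* of a symmetric matrix $f$ of predictions is $\langle A,f\rangle=\sum_{i,j}A_{ij}f_{ij}$. For predictions in $\{-1,+1\}$, the gain is $2\omega$ minus four times the weight of the mistakes.

By a *Gram matrix* we always mean a matrix $W_{ij}=\langle x_i,x_j\rangle$ of unit vectors, stored through those vectors. Define
$$\operatorname{val}(A)=\max\{\langle A,W\rangle : W\text{ is a Gram matrix}\}.$$
This function is subadditive, and it is at least the gain of every product rule. If $\Lambda$ is diagonal and $A\preceq\Lambda$, then $\operatorname{val}(A)\le\operatorname{tr}\Lambda$. Since $A$ is bipartite, also $-A\preceq\Lambda$.

To *round* $W$, draw a standard Gaussian vector $z$ and set $u_i=\operatorname{sgn}\langle x_i,z\rangle$. Then $\mathbb E\,u_iu_j=\frac2\pi\arcsin W_{ij}$ (Goemans and Williamson, 1995).

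In the *batch* setting, the training set is a uniformly random set of $Q$ links. In the *active* setting, the learner chooses it from the topology before seeing any label. In both cases $m$ is the number of mistakes on the remaining links.

We write $\circ$ for the entrywise product and $\operatorname{clip}$ for truncation to $[0,1]$. Real arithmetic, elementary functions and Gaussian draws take unit time. The notation $\tilde O$ hides powers of $\log|V|$ only.

## 4 Link classification using short node features

### 4.1 Predicting with safe partial rules

A *partial rule* is a pair $(s,f)$ of symmetric matrices with $|f_{ij}|\le s_{ij}\le1$. It takes charge of a fraction $s_{ij}$ of the link $ij$. It is *safe* for $A$ if no Gram matrix does better on the part it takes:
$$\operatorname{val}(A\circ s)\le\langle A,f\rangle.$$

**Fact 1.** *Let $A_1=A$ and $A_{r+1}=A_r\circ(1-s_r)$. Suppose each $(s_r,f_r)$ is safe for $A_r$ and $\langle A_r,f_r\rangle\ge\operatorname{val}(A_r)/4$. Then the score*
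$$q=\sum_{r=1}^R f_r\circ(1-s_1)\circ\cdots\circ(1-s_{r-1})$$
*has entries in $[-1,1]$ and satisfies $\langle A,q\rangle\ge(1-(3/4)^R)\operatorname{val}(A)$.*

### 4.2 Amplifying or rounding

For $0<\beta\le1$, define the following function, applied entrywise to matrices:
$$\operatorname{amp}_\beta(w)=\frac{(1+\beta)w-\beta\,\frac2\pi\arcsin w}{1+\beta^2}.$$
It moves predictions away from their rounded mean. If rounding loses gain, this move adds gain.

**Fact 2.** *The function $\operatorname{amp}_\beta$ maps $[-1,1]$ into itself. Let $g>0$ and $\langle A,W\rangle\ge(1-\beta^2)g$. Then either $\langle A,\operatorname{amp}_\beta(W)\rangle\ge g$, or the rounding $u$ of $W$ satisfies $\mathbb E\,u^\top Au\ge(1-3\beta)g$.*

### 4.3 Finding a safe rule

Fix the parameters
$$\tau=\frac1{600},\quad L=\Big\lceil\frac{32}{\tau}\ln(4n)\Big\rceil,\quad \beta=\frac{\tau}{192L},\quad \phi=\beta^2,\quad \alpha=\frac{\tau\phi}6.$$
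The procedure SETTLE receives a set of nodes and the corresponding principal submatrix, again written $A$ and assumed nonzero. It either returns a partial rule or splits the set.

1. Find a Gram matrix $W$ and a matrix $\Lambda=\operatorname{diag}(\lambda)$ of trace $g$ such that
$$\pm A\preceq\Lambda,\qquad \langle A,W\rangle\ge(1-\alpha^2)g,\qquad \lambda_i\ge\frac{\alpha^2g}{8n}.\tag{1}$$
2. If $\langle A,\operatorname{amp}_\alpha(W)\rangle\ge g$, return $(1,\operatorname{amp}_\alpha(W))$. Otherwise, round $W$ repeatedly until $u^\top Au\ge(1-\tau\phi)g$.
3. Penalise similarity to $u$ by setting $M=A-\phi\,\Lambda uu^\top\Lambda/g$. Find a Gram matrix $W'$ and a diagonal $\Gamma$ such that
$$M\preceq\Gamma\preceq\frac{32}{\tau\phi}\Lambda,\qquad \operatorname{tr}\Gamma=\langle M,W'\rangle+\tau\phi g.\tag{2}$$
4. If $\langle M,W'\rangle\le(1-\phi+\tau\phi)g$, compute the weights $w_i\in[0,1]$ of Lemma 2. Return $s_{ij}=w_iw_j$ and $f_{ij}=w_iw_ju_iu_j$.
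5. If $\langle A,\operatorname{amp}_\beta(W')\rangle\ge g$, return $(1,\operatorname{amp}_\beta(W'))$.
6. Round $W'$ repeatedly until $u'^\top Au'\ge(1-\frac1{4L})g$ and each of the sets $\{i:u_i=u_i'\}$ and $\{i:u_i\ne u_i'\}$ has $\lambda$-mass at least $\tau g/16$. Split into these two sets.

A *stage* applies SETTLE recursively, starting from all nodes incident to training links. It abandons sets whose matrix is zero and sets that reach depth $L$. Its partial rule combines the returned rules, with $s=f=0$ on all other pairs.

### 4.4 Batch and active learning algorithms

The batch classifier $\mathrm{BLC}_\times$ runs $R=\lceil\log_{4/3}(2\omega)\rceil$ stages as in Fact 1. For each stage, a node records the name of its set, the step at which that set was settled, and its vector or its number $w_iu_i$. These records, at finite precision, are its features. The score $q_{ij}$ depends only on the features of $i$ and $j$. We predict by comparing the score with the threshold that is best on the training set.

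The active classifier $\mathrm{ALC}_\times$ partitions the links into expanders and samples uniformly within each. On each sample it finds a rough product rule, and it applies $\mathrm{BLC}_\times$ only to the nodes on which that rule is in doubt. The details are in Lemma 4 and the proof of Theorem 4.

## 5 Link classification analysis

### 5.1 Complexity measure

Let $\Psi_\times(y)$ be the least number of links of $G$ misclassified by a product rule. Let $\Psi_{\rm out}$ and $\Psi_{\rm in}$ be the measures of Le Falher and Vitale, which count the links in the minority at their source and at their target, respectively. Let $\Delta_2$ be the least number of links violating a two-clustering of the users. Then
$$\Psi_\times\le\min\{\Psi_{\rm out},\Psi_{\rm in},\Delta_2\}.$$
To see this, set $v=1$ on all target nodes, or on all source nodes, or give both nodes of each user the same value.

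### 5.2 Batch setting

Our main result is the following. All proofs are in Appendix A.

**Theorem 1.** *Given any weighted training set and $\delta\in(0,\frac12]$, let $\ell=\log(|V|\omega/\delta)$. With probability at least $1-\delta$:*

- *$\mathrm{BLC}_\times$ runs in time $Q\operatorname{poly}(\ell)$ and parallel depth $\operatorname{poly}(\ell)$.*
- *Each user receives $\operatorname{poly}(\ell)$ bits, and a prediction takes time $\operatorname{poly}(\ell)$.*
- *The weight of the training mistakes is at most that of the best product rule. Moreover, the gain is at least $\operatorname{val}(A)-2$.*

Scaling the weights shows that the relaxation is matched to relative accuracy $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$. Because the features are short, the guarantees of empirical risk minimisation follow.

**Theorem 2.** *Given any graph $G(V,E)$, train $\mathrm{BLC}_\times$ on $Q$ random links, in time $\tilde O(Q)$.*

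*(a) For any labeling,*
$$\mathbb E\,m\le\frac{\Psi_\times}{|E|}(|E|-Q)+\tilde O\left(\sqrt{\frac{\Psi_\times|V||E|}{Q}}+\frac{|V||E|}{Q}\right).$$

*(b) Suppose $y$ is obtained from a product rule by flipping labels independently, with unknown and possibly different probabilities at most $p<\frac12$. Then the classifier differs from that rule on an expected fraction $\tilde O\big(|V|/((1-2p)^2Q)\big)$ of the links.*

### 5.3 Active setting

We first record a lower bound, proved by a standard testing argument.

**Theorem 3.** *Let all users have the same out-degree, and let $|V|\le Q\le|E|/4$. There is a random labeling on which every active algorithm asking $Q$ queries satisfies*
$$\mathbb E\,m\ge\frac{\mathbb E\,\Psi_\times}{|E|}(|E|-Q)+\frac{|E|}{100}\sqrt{\frac{|V|}{Q}}.$$

Thus the worst-case excess in Theorem 2(a) is optimal up to logarithmic factors. It also follows that, for small $\varepsilon$, a factor $1+\varepsilon$ requires $\Omega(\min\{|V|/\varepsilon^2,\varepsilon|E|\})$ queries. The next theorem meets this bound on sufficiently dense graphs, with a running time that does not depend on $\varepsilon$.

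**Theorem 4.** *Given any graph $G(V,E)$, any labeling and any $\varepsilon\in(0,1]$, with high probability $\mathrm{ALC}_\times$ asks $\tilde O(|V|/\varepsilon^2)$ non-adaptive queries, runs in total time $\tilde O(|E|)$, and satisfies*
$$m\le(1+\varepsilon)\Psi_\times(y).$$

## 6 Conclusion

Up to logarithmic factors, competing with structural balance costs no more time, memory or labels than detecting trolls. This holds on every network and at every accuracy. Our argument uses the product form of the rule. It does not cover thresholds of a sum of two real features, or online prediction in an adversarial order. Reducing the logarithmic factors to a practical size also remains open.

## A Proofs

Below, "with high probability" means with failure probability at most $e^{-c\ell}$, for a constant $c$ as large as needed. This allows a union bound over all calls. In the active setting, $\ell=\Theta(\log n)$.

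### A.1 The two facts

**Proof of Fact 1.** Entrywise, $|q|\le\sum_r s_r\prod_{r'<r}(1-s_{r'})\le1$. Put $g_r=\langle A_r,f_r\rangle$, so that $\langle A,q\rangle=\sum_rg_r$. Subadditivity and safety give $\operatorname{val}(A_r)\le g_r+\operatorname{val}(A_{r+1})$. Hence the deficit $D_r=\operatorname{val}(A)-\sum_{r'<r}g_{r'}$ satisfies $D_r\le\operatorname{val}(A_r)\le4g_r$. Therefore $D_{r+1}=D_r-g_r\le\frac34D_r$. ∎

**Proof of Fact 2.** The function is odd, so take $w=\cos(\pi x/2)$ with $x\in[0,1]$. Then $\frac2\pi\arcsin w=1-x$ and $1-x\le w\le1-x^2$. The numerator equals $w+\beta(w-1+x)$. It is nonnegative and at most $1-x^2+\beta x\le1+\beta^2$.

If $\langle A,\operatorname{amp}_\beta(W)\rangle<g$, then
$$\beta\,\mathbb E\,u^\top Au>(1+\beta)(1-\beta^2)g-(1+\beta^2)g\ge\beta(1-3\beta)g.\qquad∎$$

### A.2 A coarse solver

The accuracy must be relative to $\operatorname{val}(A)$, which cancellations can make much smaller than $\omega$. We therefore measure error against a diagonal bound, and then tighten that bound.

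**Lemma 1.** *Let $M$ be symmetric of order $n'\le n$, let $\Lambda\succ0$ be diagonal with $\pm M\preceq\Lambda$, and let $0<\epsilon\le\frac12$. With high probability, one can find a Gram matrix $W$ of vectors of dimension $\operatorname{poly}(\ell/\epsilon)$ and a diagonal $\Gamma$ such that*
$$M\preceq\Gamma\preceq(8/\epsilon)\Lambda,\qquad\operatorname{tr}\Gamma=\langle M,W\rangle+\epsilon\operatorname{tr}\Lambda.$$
*This takes $\operatorname{poly}(\ell/\epsilon)$ products of $M$ with a vector and $n'\operatorname{poly}(\ell/\epsilon)$ other operations.*

*Proof.* Put $B=\Lambda^{-1/2}M\Lambda^{-1/2}$, $\Pi=\Lambda/\operatorname{tr}\Lambda$ and $K=3/\epsilon$. For $t=1,\dots,T$ we choose a diagonal $Z_t$ with entries $\pm K$. Let $Y_t$ be the trace-one multiple of $e^{H_t}$, where $H_t=\eta\sum_{t'<t}(B-Z_{t'})$.

The matrix multiplicative weights bound (Arora and Kale, 2016) says that, for gain matrices of norm at most $2K\le1/\eta$, the average regret is at most $4K^2\eta+\ln n/(\eta T)$. Take $\eta=\epsilon/(24K^2)$ and $T=\lceil6\ln n/(\eta\epsilon)\rceil$. Writing $\bar Z$ for the average of the $Z_t$, we obtain
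$$\lambda_{\max}(B-\bar Z)\le\frac1T\sum_t\langle B-Z_t,Y_t\rangle+\frac\epsilon3.\tag{3}$$

At step $t$, let $P$ be a Taylor approximation of $e^{H_t/2}$ with relative error $\xi$ on every eigenvalue. Degree $O(\|H_t\|+\log(1/\xi))$ suffices. Apply $P$ to $O(\ell/\xi^2)$ fresh Gaussian columns. Scale the result to a matrix $X$ of Frobenius norm one, and put $\hat Y=XX^\top$.

For a fixed $N\succeq0$, the average of $z^\top PNPz$ over the columns $z$ is within a factor $1\pm\xi$ of its mean with high probability. Apply this to $N=I+B$ and to each coordinate projection. It gives
$$|\langle B,\hat Y-Y_t\rangle|+\sum_i|\hat Y_{ii}-(Y_t)_{ii}|=O(\xi).$$
Set $(Z_t)_{ii}=K\operatorname{sgn}(\hat Y_{ii}-\Pi_{ii})$. If $\xi$ is a small constant times $\epsilon^2$, then $|\langle B-Z_t,\hat Y-Y_t\rangle|\le\epsilon/3$.

Let $W_t$ be the Gram matrix of the normalised rows of $X$. Let $X'$ be $X$ with row $i$ rescaled to length $\sqrt{\Pi_{ii}}$. With $e=\sum_i|\hat Y_{ii}-\Pi_{ii}|$, we have $\|X-X'\|_F^2\le e$. Since $\|B\|\le1$ and $2\sqrt e\le Ke+1/K$,
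$$\frac{\langle M,W_t\rangle}{\operatorname{tr}\Lambda}=\langle B,X'X'^\top\rangle\ge\langle B,\hat Y\rangle-2\sqrt e\ge\langle B-Z_t,\hat Y\rangle+\langle Z_t,\Pi\rangle-\frac\epsilon3.$$

Let $W$ be the best of the $W_t$, and put $\theta=\langle M,W\rangle/\operatorname{tr}\Lambda+\epsilon-\langle\bar Z,\Pi\rangle$. Averaging and using (3) gives $\theta\ge\lambda_{\max}(B-\bar Z)$. Hence $\Gamma=\Lambda(\bar Z+\theta I)$ dominates $M$ and has the stated trace. Finally, $\bar Z+\theta I\preceq(2K+1+\epsilon)I\preceq(8/\epsilon)I$. ∎

**Implementing step 1.** Start with $\Lambda=(\sum_{i,j}|A_{ij}|)I$. Since $\operatorname{val}(A)\ge\max_{i,j}|A_{ij}|$, its trace is at most $n^3\operatorname{val}(A)$. Repeatedly apply Lemma 1 to $A$ with $\epsilon=\alpha^2/4$, and replace $\Lambda$ by $\Gamma+(\epsilon\operatorname{tr}\Lambda/n')I$. Here $\Gamma\succeq0$, because $A$ has zero diagonal. The traces satisfy
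$$\operatorname{val}(A)\le g_{\rm new}=\langle A,W\rangle+2\epsilon g_{\rm old}\le\operatorname{val}(A)+g_{\rm old}/4.$$
After $O(\log n)$ repetitions, both traces lie between $\operatorname{val}(A)$ and $2\operatorname{val}(A)$. Then (1) holds.

**Implementing step 3.** Cauchy–Schwarz gives $\Lambda uu^\top\Lambda/g\preceq\Lambda$, so $\pm M\preceq2\Lambda$. Lemma 1 with the bound $2\Lambda$ and $\epsilon=\tau\phi/2$ gives (2).

### A.3 The trichotomy

**Lemma 2.** *In step 4, $\operatorname{poly}(\ell)$ matrix–vector products suffice to find weights $w$ for which the returned rule is safe and has gain at least $g/2$.*

*Proof.* Conjugating by $\operatorname{diag}(u)$, we may assume that $u=\mathbf 1$. Put
$$N=\Gamma-M=\Gamma-A+\phi\lambda\lambda^\top/g\succeq0.$$
The test in step 4, together with (2) and step 2, gives
$$\mathbf 1^\top N\mathbf 1\le(1-\phi+2\tau\phi)g-(1-\tau\phi)g+\phi g=3\tau\phi g.$$

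*Computing the weights.* Write $\|x\|_\Lambda^2=x^\top\Lambda x$. Over vectors with entries in $[0,1]$, we approximately minimise
$$J(w)=w^\top Nw+\tfrac\phi2\|\mathbf 1-w\|_\Lambda^2.$$
The matrix $H=N+\frac\phi2\Lambda$ satisfies $\frac\phi2\Lambda\preceq H\preceq\kappa\Lambda$, where $\kappa=35/(\tau\phi)$. Starting from $\mathbf 1$, iterate the projected gradient step
$$w^+=\operatorname{clip}\big(w-\kappa^{-1}\Lambda^{-1}(Hw-\tfrac\phi2\lambda)\big).$$
This step does not increase $J$, and it is a contraction in $\|\cdot\|_\Lambda$ with factor $1-\phi/(2\kappa)$.

If $w_i^+>0$, then $w_i^+$ is at most its unclipped value. Rearranging that inequality gives
$$(Hw^+)_i\le\tfrac\phi2\lambda_i+\big((\kappa\Lambda-H)(w-w^+)\big)_i\le\tfrac\phi2\lambda_i+\kappa\sqrt{\lambda_i}\,\|w-w^+\|_\Lambda.$$
By the lower bound on $\lambda_i$ in (1), the last term is at most $0.4\phi\lambda_i$ after $\operatorname{poly}(\ell)$ steps. The final iterate, which we call $w$, thus satisfies
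$$(Nw)_i\le0.9\,\phi\lambda_i\quad\text{whenever }w_i>0.\tag{4}$$
Also $J(w)\le J(\mathbf 1)$ gives $\|\mathbf 1-w\|_\Lambda^2\le6\tau g=g/100$. Hence $\lambda^\top w\ge0.9g$.

*Gain.* Since $\pm A\preceq\Lambda$,
$$w^\top Aw\ge\mathbf 1^\top A\mathbf 1-\|\mathbf 1-w\|_\Lambda\|\mathbf 1+w\|_\Lambda\ge(1-\tau\phi-0.2)g\ge g/2.$$

*Safety.* Whenever $w_i>0$, (4) gives
$$(Aw)_i=\Gamma_{ii}w_i+\phi\lambda_i\frac{\lambda^\top w}{g}-(Nw)_i\ge\Gamma_{ii}w_i.$$
For any real vector $z$, it follows that
$$\tfrac12\sum_{i,j}A_{ij}w_iw_j(z_i-z_j)^2\ge(w\circ z)^\top(\Gamma-A)(w\circ z).$$
Adding a constant to $z$ does not change the left side, so we may assume $\lambda^\top(w\circ z)=0$. The right side is then $(w\circ z)^\top N(w\circ z)\ge0$. Thus the left side is nonnegative for every $z$.

Summing over the coordinates of arbitrary unit vectors $x_i$ gives $\sum_{i,j}A_{ij}w_iw_j(1-\langle x_i,x_j\rangle)\ge0$. This is safety. ∎

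**Lemma 3.** *With high probability, a stage runs in time $Q\operatorname{poly}(\ell)$ and returns a safe rule with gain at least $\operatorname{val}(A)/4$.*

*Proof.* Consider one call to SETTLE. Rules returned in steps 2 and 5 have gain at least $g\ge\operatorname{val}(A)$, so they are safe. Lemma 2 covers step 4.

The deficit $g-u^\top Au$ is never negative. By Fact 2 and Markov's inequality, each rounding in step 2 succeeds with probability at least $\frac12$.

Suppose step 6 is reached. Then $\langle M,W'\rangle>(1-\phi+\tau\phi)g$, while $\langle A,W'\rangle\le g$. Hence
$$\langle A,W'\rangle\ge(1-\beta^2)g,\qquad\sum_{i,j}\frac{\lambda_i\lambda_j}{g^2}\,(1-u_iu_jW'_{ij})\ge\tau.$$
By Fact 2 and Markov's inequality, the gain condition of step 6 fails with probability at most $12\beta L=\tau/16$.

Nodes $i$ and $j$ are separated with probability $\arccos(u_iu_jW'_{ij})/\pi\ge(1-u_iu_jW'_{ij})/4$. Let $\zeta g$ be the mass of the lighter part. Then $\mathbb E[2\zeta(1-\zeta)]\ge\tau/4$, so $\mathbb E\,\zeta\ge\tau/8$. As $\zeta\le\frac12$, we get $\mathbb P(\zeta\ge\tau/16)\ge\tau/8$. Each attempt therefore succeeds with probability at least $\tau/16$, and $O(\ell)$ attempts suffice.

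Let $A'$ and $A''$ be the matrices of the two parts. Restricting $u$ to them gives
$$\operatorname{val}(A')+\operatorname{val}(A'')\ge\tfrac12\big(u^\top Au+u'^\top Au'\big)\ge\big(1-\tfrac1{4L}\big)\operatorname{val}(A).$$
Restricting $\Lambda$ to them shows that each has value at most $(1-\tau/16)g$. By (1), this is at most $(1-\tau/32)\operatorname{val}(A)$.

Now let $A$ be the input of the whole stage. The leaves of the recursion have total value at least $(1-\frac1{4L})^L\operatorname{val}(A)\ge\frac34\operatorname{val}(A)$. Those at depth $L$ have total value at most $n(1-\tau/32)^L\operatorname{val}(A)\le\frac14\operatorname{val}(A)$. The settled sets thus carry at least half of $\operatorname{val}(A)$, and each gains at least half of its value.

The combined rule is safe by subadditivity. The sets at each depth are disjoint, which gives the running time. ∎

### A.4 The batch setting

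**Proof of Theorem 1.** Since $\operatorname{val}(A)\le2\omega$, Fact 1 and Lemma 3 give $\langle A,q\rangle\ge\operatorname{val}(A)-1$.

Round the stored coordinates and the final score toward zero, to $O(\ell)$ bits. The function $\operatorname{amp}$ is Hölder continuous with exponent $\frac12$, so this changes each score by at most $1/(2\omega)$. The resulting score $\tilde q$ lies in $[-1,1]$ and has gain at least $\operatorname{val}(A)-2$.

For $\theta$ uniform in $[-1,1]$, we have $\mathbb E\operatorname{sgn}(\tilde q_{ij}-\theta)=\tilde q_{ij}$. The best threshold, found by sorting, therefore also has gain at least $\operatorname{val}(A)-2$. The weight of its mistakes exceeds that of any product rule by at most $\frac12$. Both weights are integers, so there is no excess.

Each node stores $R$ records of $\operatorname{poly}(\ell)$ bits. The computation consists of $\operatorname{poly}(\ell)$ rounds of sparse products, sums and sorts, which gives the bounds on time and depth. ∎

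**Proof of Theorem 2.** Take $\delta=1/(2|E|)$. The output lies in a fixed family of at most $e^K$ classifiers, with $K=\tilde O(|V|)$. We may assume $K\ge\ell$. The Chernoff and Bernstein bounds remain valid for sampling without replacement (Hoeffding, 1963).

(a) Let $e(h)$ and $\hat e(h)$ be the error rates of $h$ on $E$ and on the sample. Let $v$ be an optimal product rule. With high probability, $v$ and all members of the family satisfy
$$|e(h)-\hat e(h)|=O\big(\sqrt{e(h)K/Q}+K/Q\big).$$
Put $r=\sqrt{e(v)K/Q}+K/Q$. The output $h$ has $\hat e(h)\le\hat e(v)$, so $e(h)\le e(v)+O(r)$ and $|e(h)-\hat e(h)|=O(r)$. The claim follows from $m=(|E|-Q)e(h)+Q(e(h)-\hat e(h))$.

(b) Fix $h$ differing from the true rule on a fraction $x$ of the links. The sample contains at least $Qx/2$ of these links, except with probability $e^{-Qx/8}$. Given this, Hoeffding's inequality shows that $h$ fits at least as well as the true rule with probability at most $e^{-(1-2p)^2Qx/4}$. A union bound gives $x=O(K/((1-2p)^2Q))$ for the output, with high probability. ∎

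### A.5 The active setting

**Proof of Theorem 3.** Give each user a uniformly random sign and copy it to the user's outgoing links. Flip each label independently with probability $p=\frac12-\theta$, where $\theta=\frac1{16}\sqrt{|V|/Q}$. Then $\mathbb E\,\Psi_\times\le p|E|$, and each test link is misclassified with probability at least $p$.

At least half of the users have at most $2Q/|V|$ queried outgoing links. Together they have at least $|E|/4$ outgoing test links. One label contributes at most $16\theta^2$ to the Kullback–Leibler divergence between the two signs of a user. By Pinsker's inequality, any guess of such a user's sign is wrong with probability at least $\frac38$. Each of these test links is therefore misclassified with probability at least $p+\frac34\theta$. The total excess is at least $3\theta|E|/16$. ∎

To avoid an additive term in Theorem 4, we need a classifier whose description shrinks with the noise. The *gap* of a graph is the second smallest eigenvalue of its unsigned normalised Laplacian.

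**Lemma 4.** *Consider an unweighted signed bipartite graph with minimum degree $d_{\min}$ and gap at least $\mu$, where $1/\operatorname{poly}(\ell)\le\mu\le1$. Let $v$ be an unknown product rule making $k$ mistakes on it. In near-linear time, with high probability, one can find a classifier making at most $k$ mistakes. Given $v$, it is described by $r\operatorname{poly}(\ell)$ bits for an integer $r=O(k/(\mu^2d_{\min}))$, and it equals $v$ if $r=0$.*

*Proof.* Write $d_i$ for the degrees, $\operatorname{vol}(S)=\sum_{i\in S}d_i$, and $\Omega$ for the total volume. If $z$ is supported on a set of volume at most $\Omega/2$, then the gap and Cauchy–Schwarz give
$$\sum_i\sum_{j\sim i}|z_i||z_j|\le(1-\mu/2)\sum_id_iz_i^2.\tag{5}$$

*A rough rule.* Let $\mathcal E(x)=\sum_{ij}(x_i-y_{ij}x_j)^2$, summed over links. Take means, variances and norms with respect to the weights $d_i/\Omega$. Since $|x_i-y_{ij}x_j|\ge\big||x_i|-|x_j|\big|$,
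$$\mathcal E(x)\ge\mu\Omega\operatorname{Var}|x|.\tag{6}$$
For orthonormal $x,x'$, the mean of $|x\cos\vartheta+x'\sin\vartheta|$, averaged over $\vartheta$, is at most $2\sqrt2/\pi$. So every plane contains a unit vector whose absolute value has variance at least $1-8/\pi^2>\frac16$. The second eigenvalue of the form $\mathcal E/\Omega$ is thus at least $\mu/6$. The first is at most $\mathcal E(v)/\Omega=4k/\Omega$.

Run $O(\ell/\mu)$ steps of the power method for the bottom eigenvector of this form. Let $x$ be the resulting unit vector, let $u=\operatorname{sgn}x$, and let $F$ be the set of mistakes of $u$.

If $k\le\mu\Omega/48$, the separation of the eigenvalues gives $\mathcal E(x)\le4k+\mu/100$. By (6), the mean of $|x|$ is at least $\frac34$, and the nodes with $|x_i|\le\frac12$ have volume at most $16\mathcal E(x)/\mu$. Every link of $F$ avoiding these nodes contributes at least $1$ to $\mathcal E(x)$. Hence $|F|\le68k/\mu+0.17$, and integrality gives $|F|=O(k/\mu)$. For larger $k$ this last bound is trivial.

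Put $\nu=\mu/8$. If $|F|>\nu\Omega/16$, the graph has $O(k/(\mu^2d_{\min}))$ nodes, and we apply Theor 1 to all of it. Assume from now on that $|F|\le\nu\Omega/16$.

Replacing $v$ by $-v$ if necessary, the set $S=\{i:u_i\ne v_i\}$ has volume at most $\Omega/2$. At most $k+|F|$ links cross it, so $\operatorname{vol}(S)=O(k/\mu^2)$.

*The doubtful nodes.* Let $f_i$ be the degree of $i$ in $F$. Starting from $w=\mathbf 1$, iterate
$$w_i\leftarrow\operatorname{clip}\frac{\sum_{j\sim i}w_j-2f_i}{(1-\nu)d_i}.$$
The map is monotone, so the iterates decrease. Write $a=\mathbf 1-w$, and let $B$ be the support of $a$. We claim that throughout the iteration
$$\nu\sum_id_ia_i\le4|F|,\qquad\operatorname{vol}(B)\le8|F|/\nu\le\Omega/2.$$
If $a'$ is the next iterate and $B'$ its support, every $i\in B'$ satisfies
$$\nu d_i+(1-\nu)d_ia_i'\le\sum_{j\sim i}a_j+2f_i.$$
Summing over $B'$ and using $a\le a'$ gives $\nu\operatorname{vol}(B')\le\nu\sum_id_ia_i+4|F|\le8|F|$. Multiplying by $a_i'$ before summing, and using (5), gives $\nu\sum_id_ia_i'\le4|F|$. This proves the claim by induction.

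By (5), successive differences of the iterates shrink in norm by a factor $(1-\mu/2)/(1-\nu)\le1-\mu/4$. Let $\xi=1/(100|E|)$. Stop after $O(\ell/\mu)$ steps, and round $w$ down to multiples of $\xi$, which preserves $B$. Then
$$\sum_{j\sim i}w_j-2f_i\ge(1-\nu)d_iw_i-2\xi d_i\quad\text{whenever }w_i>0.\tag{7}$$

*Reduction to $B$.* Put $c_{ij}=y_{ij}u_iu_j$, and let $\partial S$ be the set of links crossing $S$. Then $k=|F|+\sum_{\partial S}c_{ij}$. By (7) and (5),
$$\sum_{\partial S}c_{ij}w_iw_j\ge\Big(\frac\mu2-\nu\Big)\sum_{i\in S}d_iw_i^2-2\xi\Omega\ge\nu\operatorname{vol}(S\setminus B)-2\xi\Omega.$$
For $i\notin B$, (7) gives $\sum_{j\sim i}(1-w_iw_j)\le(\nu+2\xi)d_i$. So replacing $S$ by $S\cap B$ changes $\sum_{\partial S}c_{ij}(1-w_iw_j)$ by at most $\nu\operatorname{vol}(S\setminus B)+2\xi\Omega$. Therefore
$$k\ge|F|+\sum_{\partial(S\cap B)}c_{ij}(1-w_iw_j)-4\xi\Omega.\tag{8}$$

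Merge all source nodes outside $B$ into one node, and do the same for the target nodes. On this contracted graph, $S\cap B$ defines a product rule. Apply Theorem 1 with labels $c_{ij}$ and integer weights $(1-w_iw_j)/\xi^2$, omitting links of weight zero. Call the resulting classifier $h$.

Predict $u_iu_j$, reversed when $h_{ij}=-1$ and $w_iw_j<\theta$. For $\theta$ uniform in $[0,1]$, Theorem 1 and (8) bound the expected number of mistakes by $k+4\xi\Omega<k+1$. The best $\theta$ thus makes at most $k$ mistakes.

Given $v$, the classifier is described by $S$, $B$, the weights on $B$, the features of the contracted graph, and two thresholds. Take $r=|S|+|B|$. ∎

**Proof of Theorem 4.** We use the expander decomposition of Saranurak and Wang (2019). Given a graph with $e$ edges, loops allowed, it removes $O(\gamma e\log^3e)$ edges in time $O(e\log^4e/\gamma)$. With high probability, each remaining component has conductance at least $\gamma$, with volumes measured by the original degrees.

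*Selection.* While $e>n$ links remain, add $\lceil e/n\rceil$ loops at each node and decompose. Choose $\gamma=\Theta(\ell^{-3})$ so that at most $e/2$ links are removed. Drop the loops, call each nontrivial component a *piece*, and repeat on the removed links. When at most $n$ links remain, query them all.

A piece has minimum degree at least $d=\gamma e/n$. By Cheeger's inequality, its gap is at least $\gamma^2/2$. Query each of its links independently with probability $p=\min\{1,\rho/d\}$, where $\rho=\operatorname{poly}(\ell)/\varepsilon^2$ is large enough. Each of the $O(\ell)$ levels uses at most $\rho n/\gamma$ queries in expectation, and a Chernoff bound controls the total.

*Prediction.* Consider a piece with $p<1$. Its effective resistances are at most $4/(\gamma^2d)$. By the matrix Chernoff bound (Spielman and Srivastava, 2011; Tropp, 2012), with high probability the Laplacian of the sample lies between $p/2$ and $3p/2$ times that of the piece. The sample then has gap at least $\mu=\gamma^2/6$ and minimum degree at least $\rho/2$. We classify the piece by applying Lemma 4 to the sample. The total time is $\tilde O(|E|)$.

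Fix an optimal product rule $v$ for $G$. Suppose it makes $\Psi$ mistakes on the piece and $k$ on the sample. With high probability, $k\le2p\Psi+O(\ell)$. For $\rho$ large enough, the integer $r$ of Lemma 4 then satisfies $r\le C\Psi/(\mu^2d)+\frac12$, with $C$ an absolute constant. By integrality,
$$r\le r_0:=\frac{2C\Psi}{\mu^2d}.$$

If $r_0<1$, the output equals $v$ on the piece. Otherwise, it belongs to a family of $\exp(r_0\operatorname{poly}(\ell))$ classifiers that is fixed before sampling. A member making $\Psi+\Delta$ mistakes on the piece differs from $v$ on at most $2\Psi+\Delta$ links. If $\Delta\ge\varepsilon\Psi$, Bernstein's inequality bounds the probability that it fits the sample at least as well as $v$ by
$$\exp(-c'p\varepsilon^2\Psi)=\exp(-c'\rho\varepsilon^2\Psi/d),$$
for an absolute constant $c'>0$. By the choice of $\rho$, a union bound excludes all such members with high probability.

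The output therefore makes at most $(1+\varepsilon)\Psi$ mistakes on the piece. Summing over the pieces gives $m\le(1+\varepsilon)\Psi_\times(y)$. ∎
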